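# Local Minimization of Nonlinear Minimax Problems Remains PLS-Hard under Small Random Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small random linear term in the objective is a standard way to justify the nondegeneracy assumed by Newton-type methods. We show that it does not make local solutions easy to compute. Consider a maximum of quadratics on the unit cube in $R^n$, with coefficients in $[-1,1]$, and add a random linear term with entries at most $n^{-7}$. Under randomized reductions, finding a point within $1/n$ of a local minimizer is PLS-hard, and finding a point within $2^{-n}$ of a KKT point is UEOPL-hard. The same holds for quadratic programs, even if every entry of the Hessian and of the constraints also receives a relative error of that size. In these models there is therefore no smoothed polynomial algorithm, unless the respective class is solvable in randomized polynomial time. Additive noise in the constraints, or separate noise in each scenario, is not covered.

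**Key Words.** Discrete min-max, Local minimizers, Smoothed complexity, Quadratic programming, PLS-hardness.

## 1 Introduction

Obasanjo, Tzallas-Regas and Rustem (Ref. 1) equip their interior-point method for minimax problems with two merit functions, because the KKT residual alone can lead to a saddle point or a maximum. Their analysis assumes independent active gradients, strict complementarity and second-order sufficiency. Such conditions hold generically (Ref. 2). For weakly convex semialgebraic problems, a generic linear term even ensures that randomly initialized proximal methods converge only to local minimizers (Ref. 3). It is natural to ask whether this term also allows a minimizer to be found efficiently. This is a question of smoothed complexity (Ref. 4).

In the worst case, locating a local minimizer of a quadratic over a polytope is NP-hard (Ahmadi and Zhang, Ref. 5), and computing a KKT point is CLS-complete (Fearnley *et al.*, Ref. 6). These are the closest earlier results, and neither addresses noise of inverse polynomial size. Most evidence about such noise points toward tractability. Randomly perturbed linear costs make every pseudopolynomial binary problem polynomial in the smoothed sense (Ref. 7). Many PLS-hard local search problems have polynomial or quasi-polynomial smoothed bounds (Refs. 8–10), although one particular search rule is known to be superpolynomial (Ref. 11). Favourable smoothed bounds for some unconstrained methods, in another perturbation model, are given in Ref. 12.

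We give a negative answer that applies to all algorithms. Local minimization of a linearly perturbed quadratic minimax problem is hard for PLS, the class of polynomial local search problems (Ref. 13). Accepting any KKT point, to high accuracy, leaves a problem hard for UEOPL, a class containing the P-matrix linear complementarity problem (Ref. 14). The results extend to quadratic programs and to unconstrained functions with Lipschitz gradient. We know of no earlier smoothed hardness theorem for these local problems.

Smoothed hardness of Nash equilibria follows from hardness of approximation (Ref. 15). That route is closed here, since points with inverse polynomial KKT residual are easy to find (see Ref. 16). Indeed, for some small linear perturbation a stationary point is easy to find, so a proof must use the randomness. We first construct a hard function whose variables have very different weights, each tolerating an error proportional to its own weight. We then realize its quadratic terms by chains of linear inequalities. A chain converts absolute noise into bounded relative noise, and averaging many chains makes that noise small.

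Several devices are borrowed. Decreasing weights for circuit gates are standard in PLS reductions (Ref. 17), and hardness with multiplicative tolerances is known for congestion games (Ref. 18). We also use the conflict graph of a verifier (Ref. 19) and binary checkpoints as in pebbling reductions (Refs. 14, 20). The chains are Klee–Minty cubes (Ref. 21), used as a sequence of reflections in the manner of Ref. 22.

## 2 Description of Reduction

In this section we define the problems and construct the hard instances.

### 2.1 Minimax Problem

We consider

$$\min_{x\in[0,1]^n}\ \max_{j=1,\dots,m} f^j(x),\tag{1}$$

where the $f^j$ are quadratic, and the quadratic program

$$\min\{q(x)\mid Ax\le b,\ x\ge0\},\qquad q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle .\tag{2}$$

A feasible point is *stationary* if no feasible direction has negative directional derivative. For both problems this is equivalent to the KKT conditions.

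A *$\sigma$-perturbation* of (1) adds $\langle a,x\rangle$ to the objective, where $\|a\|_\infty\le\sigma$. A $\sigma$-perturbation of (2) does the same, and also multiplies each entry of $Q$, $A$ and $b$ by its own factor in $[1-\sigma,1+\sigma]$. In our instances $Q$ is diagonal.

### 2.2 Search Problem

The input to the reduction is a pair of Boolean circuits

$$S:\{0,1\}^\ell\to\{0,1\}^\ell,\qquad V:\{0,1\}^\ell\to\{0,\dots,2^{p-1}-1\},$$

with $V(0)=0<V(S0)$. A string $\xi$ is an *end* if $V(\xi)<V(S\xi)$ and $V(SS\xi)\le V(S\xi)$. A *collision* is a pair of distinct strings whose intervals $[V(\xi),V(S\xi))$ intersect.

Finding an end is PLS-hard, since $S\xi$ is then a local optimum for the improvement rule $S$. The condition at $0$ is arranged by adding one input bit.

Finding an end or a collision is UEOPL-hard. The defining problem of that class (Ref. 14) has a third circuit $\Pi$, and its accepted answers include:

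- a string with $\Pi S\xi\ne\xi$;
- a string with $S\xi\ne\xi$, $\Pi S\xi=\xi$ and $V(S\xi)\le V(\xi)$;
- two distinct strings, neither fixed by $S$, with $V(\xi)=V(\xi')$ or $V(\xi)<V(\xi')<V(S\xi)$.

If $\xi$ is an end, then $\xi$ or $S\xi$ is an answer of the first two kinds. A collision is of the third kind. An instance with $V(S0)=0$ is solved by $0$.

Call $\xi$ a *witness* for an integer $\tau$ if $V(\xi)\le\tau$ and either $\tau<V(S\xi)$ or $\xi$ is an end. The following properties are immediate.

**(W1)** The string $0$ is a witness for $0$. If $\xi$ is a witness for $\tau$, then $\xi$ or $S\xi$ is a witness for $\tau+1$.

**(W2)** Every witness for $2^{p-1}$ is an end.

**(W3)** Two distinct witnesses for the same integer include an end or form a collision.

Fix a circuit with $B$ gates, of fan-in at most two, which accepts $(\xi,\tau)$ exactly when $\xi$ is a witness for the $p$-bit integer $\tau$. Assume that every input feeds some gate.

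An *option* is a gate together with consistent values for its input and output wires, the output of the final gate being $1$. Let $\Omega$ be the set of options. Two options *conflict* if they give different values to some wire. In particular, distinct options of one gate conflict. A *certificate* for $\tau$ is the set of $B$ options used by an accepting computation on some $(\xi,\tau)$. Certificates for $\tau$ correspond bijectively to its witnesses.

### 2.3 Weighted Function

We define a multilinear quadratic $P(\zeta)$ on $[0,1]^N$. Each variable has a *level*, and there are three kinds of variables.

**Digits.** For $i=1,\dots,p$, the variable $d_i$ has level $2i+1$. Let $\tau(i)$ be the integer with binary digits $d_1,\dots,d_{i-1},1,0,\dots,0$.

**Ladders.** Ladder $i$ has *rungs* $r=2i,\dots,R$. Each rung consists of a flag $\lambda$ and a register $u=(u_\omega)_{\omega\in\Omega}$, all of level $r$. The ladder serves to carry a certificate for $\tau(i)$ from its last rung to its first.

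**Work circuit.** This circuit has AND and NOT gates, with one variable per gate. They occupy levels $2p+3,\dots,R$ in topological order, which defines $R$. The inputs are the digits and the first registers of the ladders. An entry $u_\omega$ from ladder $i$ is read only through the gate $d_i\wedge u_\omega$.

The circuit forms the integer $\tau$ with digits $d_1,\dots,d_p$. It reads a witness $\xi$ from the last ladder with $d_i=1$, or takes $\xi=0$ if there is none. Using (W1), it outputs the indicator vector of a certificate for $\tau+1$. The output is arbitrary if the input is invalid or $\tau=2^p-1$.

Let $\kappa$ be the least power of $4$ with $\kappa\ge10^4N^2$. A variable $\zeta_i$ of level $r$ has *weight* $W_i=\kappa^{-r}$.

For a rung of ladder $i$, let $m_\omega$ be the number of digits of $\tau(i)$ contradicted by $\omega$. We regard it as an affine function of the digits, a sum of at most two terms of the form $0$, $1$, $d_j$ or $1-d_j$ with $j<i$. Write $(u^\downarrow,\lambda^\downarrow)$ for rung $r+1$. For $r=R$, let $u^\downarrow$ be the output of the work circuit and let $\lambda^\downarrow=1$. The rung contributes to $P$ the term

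$$\kappa^{-r}\Big[\lambda\Big(B-\tfrac12-\sum_\omega u_\omega\Big)+100B\Big(\sum_{\{\omega,\omega'\}\text{ in conflict}}u_\omega u_{\omega'}+\sum_\omega m_\omega u_\omega\Big)+\kappa^{-2}\sum_\omega u_\omega\big(\tfrac32-u^\downarrow_\omega-\lambda^\downarrow\big)\Big].\tag{3}$$

A digit $d_i$, a gate $o=o_1\wedge o_2$ and a gate $o=\neg o_1$, of level $r$, contribute respectively

$$\kappa^{-r}d_i(\tfrac12-\lambda),\qquad \kappa^{-r}o(\tfrac32-o_1-o_2),\qquad \kappa^{-r}o(o_1-\tfrac12),\tag{4}$$

where $\lambda$ is the first flag of ladder $i$. Every monomial of $P$ has a coefficient of magnitude at most $\kappa$ times the smallest weight of its variables.

We call $\zeta$ *balanced* if, for all $i$,

$$\zeta_i>0\Rightarrow\partial_iP(\zeta)\le\kappa^{-3}W_i,\qquad \zeta_i<1\Rightarrow\partial_iP(\zeta)\ge-\kappa^{-3}W_i .\tag{5}$$

### 2.4 Quadratic Program

Set

$$\Psi=\frac1{32\kappa}\Big(P-\tfrac14\kappa^{-3}\sum_iW_i\zeta_i^2\Big),\qquad \eta=\frac{\kappa^{-4}}{64}.$$

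Then $\partial_i^2\Psi=-\eta W_i$. If $\zeta$ satisfies (5) with $\Psi$ and $\eta$ in place of $P$ and $\kappa^{-3}$, then $\zeta$ is balanced.

Using $2\zeta_i\zeta_j=(\zeta_i+\zeta_j)^2-\zeta_i^2-\zeta_j^2$ on each monomial, write

$$\Psi=\Lambda+\sum_\alpha\gamma_\alpha W_\alpha\beta_\alpha^2 .\tag{6}$$

Here $|\gamma_\alpha|\le1$, each $\beta_\alpha$ is $\frac14+\frac18\zeta_i$ or $\frac14+\frac18(\zeta_i+\zeta_j)$, and $W_\alpha$ is the smallest weight in the originating monomial. Thus $W_\alpha\le W_i$ whenever $\zeta_i$ occurs in $\beta_\alpha$. Each variable occurs in at most $2N$ squares. The function $\Lambda$ is affine, with $\partial_i\Lambda=O(N)W_i$.

All constants in $O(\cdot)$ are absolute. The absolute constant $C_0$ below is chosen sufficiently large in terms of them.

**Algorithm 1: Construction of problem (2)**

*Step 0: Parameters.* Set $\epsilon=\eta/(C_0N)$ and $M=\lceil100N^2\epsilon^{-4}\rceil$. Let $n$ be the number of variables created below, and set $\sigma=n^{-3}$.

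*Step 1: Weighted variables.* Create variables $y_i=W_i\zeta_i$ with $0\le y_i\le W_i$. With $e_\alpha=\epsilon\gamma_\alpha$, give them the linear part of the cost

$$M\Big[\epsilon\Lambda-\sum_\alpha(2-e_\alpha)W_\alpha\beta_\alpha\Big].\tag{7}$$

*Step 2: Chains.* For each $\alpha$, define $K$ by $4^{-K}=W_\alpha$ and create $M$ chains. Each chain has its own variables $z_0,\dots,z_K,z_*\ge0$ and constraints

$$(2-20\sigma)z_k\le z_{k-1}\le4^{1-k}-(2-20\sigma)z_k,\qquad k=1,\dots,K,\tag{8}$$

$$W_\alpha\beta_\alpha\le z_K+z_*,\qquad z_*\le1 .\tag{9}$$

*Step 3: Chain costs.* Independently for each chain, draw $g$ uniformly from $[-1-2e_\alpha,1]$ and round it to a multiple of $2^{-K}\sigma$. Give the chain the cost

$$e_\alpha z_0^2+gz_0-(z_1+\dots+z_{K-1})+z_K+4z_* .\tag{10}$$

The construction takes polynomial time. Its feasible set is nonempty and lies in $[0,1]^n$, and its cost coefficients are $O(MN)=O(n)$. Since $n\ge\epsilon^{-4}$, we have $K\sigma\le n^{-2}\le\epsilon^2$.

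## 3 Complexity Results

We first show that balanced points solve the search problem. We then show that stationary points of the perturbed program are balanced.

### 3.1 Balanced Points

**Lemma 3.1** *At a balanced point, all digits are $0$ or $1$ and the work circuit is evaluated correctly. Every rung of ladder $i$ is in one of three states:*

- *off: $\lambda=0$;*
- *poised: $0<\lambda\le2\kappa^{-2}$, and the support of $u$ is a certificate for $\tau(i)$ on which $u>1/3$;*
- *on: $\lambda=1$, and $u$ is the indicator of a certificate for $\tau(i)$.*

*Moreover, $d_i=1$ exactly when the first rung of ladder $i$ is on.*

**Proof.** For a rung of level $r$, let $u^\uparrow$ be the register of rung $r-1$, or zero for the first rung. Put

$$\chi_\omega=m_\omega+\sum_{\omega'\text{ in conflict with }\omega}u_{\omega'},$$

$$E_\omega=-\lambda+100B\chi_\omega-\kappa^{-1}u^\uparrow_\omega+\kappa^{-2}\big(\tfrac32-u^\downarrow_\omega-\lambda^\downarrow\big).$$

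Then $\kappa^r\partial P/\partial u_\omega$ differs from $E_\omega$ by at most $N\kappa^{-3}$. Also, $\kappa^r\partial P/\partial\lambda$ differs from $B-\frac12-\sum u_\omega$ by at most $N/\kappa$. Hence (5) gives

$$\lambda>0\Rightarrow\sum u_\omega\ge B-0.6,\qquad \lambda<1\Rightarrow\sum u_\omega\le B-0.4,\tag{11}$$

$$u_\omega>0\Rightarrow E_\omega\le0.1\kappa^{-2},\qquad u_\omega<1\Rightarrow E_\omega\ge-0.1\kappa^{-2}.\tag{12}$$

Assume inductively that $d_1,\dots,d_{i-1}\in\{0,1\}$, and consider a rung of ladder $i$. By (12), $u_\omega>0$ implies $\chi_\omega\le1/(50B)$. The options of one gate therefore have total value at most $1+1/(50B)$.

Suppose $\lambda>0$. By (11), every gate has total value at least $0.38$, so it has an option of value greater than $1/3$. The bound on $\chi$ shows that these options do not conflict and have $m_\omega=0$. They form a certificate $C$ for $\tau(i)$. Every other option conflicts with a member of $C$ and so has value zero. Thus $\chi_\omega=0$ on $C$. If $\lambda>2\kappa^{-2}$, then (12) gives $u=1$ on $C$, and (11) gives $\lambda=1$. This establishes the three states.

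For a digit or gate of level $r$, all terms other than its own term in (4) contribute at most $300N^2\kappa^{-r-1}<0.1\kappa^{-r}$ to its partial derivative. The first flag is $1$ or at most $2\kappa^{-2}$, so (5) forces the stated value of $d_i$. This completes the induction.

The same estimate forces correct gate values in topological order. A gate $d_i\wedge u_\omega$ is forced to zero when $d_i=0$, even if $u_\omega$ is fractional. ∎

**Lemma 3.2** *At a balanced point, at least one of the following holds.*

*(a) The first register of ladder $1$ is the indicator of a certificate whose witness is an end.*

*(b) The certificate of a poised rung differs from another certificate for the same integer, held by a rung that is on or by the output of the work circuit.*

*If $\zeta\in\{0,1\}^N$, then (a) holds.*

**Proof.** If all digits equal $1$, then (a) follows from Lemma 3.1 and (W2).

Otherwise let $i$ be the last index with $d_i=0$, and let $\tau$ have digits $d_1,\dots,d_p$. Then $\tau(i)=\tau+1$. By Lemma 3.1, the work circuit reads a witness for $\tau$ and outputs a certificate for $\tau(i)$. Regard this output as rung $R+1$ of ladder $i$, which is on. The first rung is not on. Let $r+1$ be the first rung that is on, and let $C$ be its certificate.

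Suppose (b) fails. We show by induction that the registers of rungs $2i,\dots,r$ are supported in $C$. For a poised rung this is our supposition. For a rung that is off, take $\omega\notin C$. Then $u^\uparrow_\omega=0$ by induction. Also $u^\downarrow_\omega+\lambda^\downarrow\le1+2\kappa^{-2}$, because the next rung either is not on or holds $C$. Hence $E_\omega\ge0.4\kappa^{-2}$, and $u_\omega=0$.

At rung $r$, every $\omega\in C$ now has $\chi_\omega=0$ and $u^\downarrow_\omega+\lambda^\downarrow=2$. By (12), $u=1$ on $C$, and by (11), $\lambda=1$. This contradicts the choice of $r$, so (b) holds.

A binary point has no poised rung, which proves the last assertion. ∎

### 3.2 Analysis of One Chain

Fix a $\sigma$-perturbation, independently of the draws in Step 3. In one chain, put $t_k=4^kz_k$. The perturbed constraints (8) read

$$\varphi_k^+(t_k)\le t_{k-1}\le\varphi_k^-(t_k),\qquad \varphi_k^+(t)=p_k^+t,\quad \varphi_k^-(t)=r_k-p_k^-t,\tag{13}$$

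where $p_k^\pm=\frac12+O(\sigma)$ and $|r_k-1|\le3\sigma$. Since $(1-10\sigma)(1+3\sigma)^2<1-3\sigma$, we have

$$0\le\varphi_k^+(t)<\varphi_k^-(t)\le1+3\sigma\qquad\text{for }0\le t\le1+3\sigma.\tag{14}$$

Write $e$ and $g$ for the perturbed coefficients in (10). Write $-w_k$, with $w_k=1+O(\sigma)$, for the coefficient of $z_k$, $1\le k<K$.

A stationary point minimizes the linearization of $q$ at that point over the feasible set. At such a point, define

$$h_0=g+2et_0,\qquad h_k=4p_k^{\pm}|h_{k-1}|-w_k\quad(1\le k<K),\qquad H=4p_K^{\pm}|h_{K-1}|.\tag{15}$$

At stage $k$, the symbol $\pm$ is the sign of $h_{k-1}$, taken as $+$ at zero. Successive substitution shows that, for any feasible $t'$, the linearized cost of $z_0,\dots,z_{K-1}$ equals

$$\text{const}+4^{-K}Ht'_K+\sum_{k=1}^K4^{1-k}|h_{k-1}|\,\big|t'_{k-1}-\varphi_k^\pm(t'_k)\big| .\tag{16}$$

By (14), the sum can be made zero for every feasible $t'_K$. The stationary point therefore satisfies

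$$t_{k-1}=\varphi_k^\pm(t_k)\qquad\text{whenever }h_{k-1}\ne0 .\tag{17}$$

**Lemma 3.3** *The coefficient $g$ can be coupled with a variable $\theta$, uniform on $(-1,1)$, so that with probability $1-O(K\sqrt\sigma)$ every stationary point satisfies*

$$H=2(1+e)|\theta|-2e+2et_K+O(\epsilon).\tag{18}$$

*Call the chain regular if $6\epsilon<|\theta|<1-6\epsilon$. On the same event, for a regular chain, the error in (18) is $O(\epsilon^2)$ and $h_0,\dots,h_{K-1}$ are nonzero.*

**Proof.** Let $T(h)$ be the projection of $(1-h)/2$ onto $[0,1]$. It is $\frac12$-Lipschitz, and

$$T(h)=\tfrac12T(2|h|-1)\quad(h\ge0),\qquad T(h)=1-\tfrac12T(2|h|-1)\quad(h\le0).$$

Also $T(h_k)=T(2|h_{k-1}|-1)+O(\sigma)$, since both values of $T$ vanish when $|h_{k-1}|>2$. Thus (17) gives, for $k<K$,

$$|t_{k-1}-T(h_{k-1})|\le\tfrac12|t_k-T(h_k)|+O(\sigma).$$

When $h_{k-1}=0$, the same bound follows from (13) and $T(h_k)=1+O(\sigma)$. Consequently

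$$|t_k-T(h_k)|\le2^{k+1-K}+O(\sigma),\qquad 0\le k<K.\tag{19}$$

*Reference sequences.* A *label* is a pair $(s,\theta)\in\{\pm1\}^{K-1}\times(-1,1)$. For a label, put

$$\hat h_{K-1}=\theta,\quad \hat t_{K-1}=\frac{1-\theta}2,\qquad \hat h_{k-1}=s_k\frac{\hat h_k+w_k}{4p_k^{s_k}},\quad \hat t_{k-1}=\varphi_k^{s_k}(\hat t_k),$$

and set $\Gamma(s,\theta)=\hat h_0-2e\hat t_0$.

Define the ideal sequence by $h^\circ_{K-1}=\theta$ and $h^\circ_{k-1}=s_k(h^\circ_k+1)/2$. These recursions are contractions, so

$$\hat h_k=h^\circ_k+O(\sigma),\qquad \hat t_k=\tfrac12(1-h_k^\circ)+O(\sigma)=T(\hat h_k)+O(\sigma).\tag{20}$$

Both $|h^\circ_{k-1}|$ and $1-|h^\circ_{k-1}|$ are at least $(1-|h^\circ_k|)/2$. Therefore

$$|h_j^\circ|\ge2^{j+1-K}(1-|\theta|),\qquad j\le K-2.\tag{21}$$

Call a label *safe* if $s_k\hat h_{k-1}\ge\sqrt\sigma$ for $1\le k<K$. For a safe label, $\hat h$ obeys the recursion in (15). Under a uniformly random label, each $h_k^\circ$ is uniform on $(-1,1)$. The label is thus safe with probability $1-O(K\sqrt\sigma)$.

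*Comparison.* Suppose $g=\Gamma(s,\theta)+O(2^{-K}\sigma)$ for a safe label. Let $j$ be the first index at most $K-2$ with $s_{j+1}h_j\le0$, or $j=K-1$ if there is none. Up to index $j$, the actual and reference sequences follow the same affine maps. With $\pi=\prod_{k\le j}s_kp_k^{s_k}$, this gives

$$t_0-\hat t_0=\pi(t_j-\hat t_j),\qquad h_j-\hat h_j=4^j\pi(h_0-\hat h_0).$$

We have $h_0-\hat h_0=2e(t_0-\hat t_0)+O(2^{-K}\sigma)$ and $4^j\pi^2=1+O(K\sigma)$. Hence

$$h_j-\hat h_j=2e\,(1+O(K\sigma))\,(t_j-\hat t_j)+O(\sigma).\tag{22}$$

Let $X=|h_j-\hat h_j|$. If $j=K-1$, then (22) gives $X\le3\epsilon$. If $j\le K-2$, then $X\ge|\hat h_j|\ge\sqrt\sigma$, and (19), (20) and (22) give

$$X\le2.1\epsilon\big(X/2+2^{j+1-K}\big)+O(\sigma).\tag{23}$$

The last term is at most $X/10$. In both cases, therefore, $X\le3\epsilon\,2^{j+1-K}$.

Each step of (15) is $(2+O(\sigma))$-Lipschitz, so $|h_{K-1}-\theta|\le4\epsilon$. This proves (18).

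If $j\le K-2$, then $|h_j^\circ|\le2|\hat h_j|\le2X$, and (21) gives $|\theta|\ge1-6\epsilon$. For a regular chain we thus have $j=K-1$, and $h_{K-1}$ has the strict sign of $\theta$. By (17), up to $O(\sigma)$, the value of $t_{K-1}$ is $t_K/2$ if $\theta>0$ and $1-t_K/2$ if $\theta<0$. Substitution in (22) yields

$$|h_{K-1}|=(1+e)|\theta|-e+et_K+O(K\sigma),$$

which proves the sharper estimate.

*Coupling.* The map $\Gamma(s,\cdot)$ is affine, with slope of magnitude $2^{1-K}(1+e+O(K\sigma))$.

The map $\Gamma$ is injective on safe labels. Indeed, suppose two safe labels with different signs have the same image. Apply the comparison to their two reference sequences, using (20) in place of (19). This gives (23) without the term $2^{j+1-K}$, contradicting $X\ge\sqrt\sigma$.

It follows that the safe labels, which have mass $1-O(K\sqrt\sigma)$, are mapped to a measure of density $(1+O(K\sigma))/(2+2e)$ on their image. By (20), that image lies within $O(\sigma)$ of $[-1-2e,1]$. Before rounding, $g$ is uniform on an interval whose endpoints are within $O(\sigma)$ of $-1-2e$ and $1$. The two measures thus have common mass $1-O(K\sqrt\sigma)$, which gives the required coupling. Rounding changes $g$ by at most $2^{-K}\sigma$. ∎

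### 3.3 Hardness of the Perturbed Problems

**Theorem 3.1** *From $(S,V)$ one can construct, in randomized polynomial time, a bounded problem (2) with data in $[-1,1]$ and the following property. For every fixed $n^{-7}$-perturbation, with probability at least $0.9$, the perturbed problem satisfies:*

*(i) From any point within $1/n$ of any local minimizer, an end can be computed in polynomial time.*

*(ii) From any point within $2^{-n}$ of any stationary point, an end or a collision can be computed in polynomial time.*

**Proof.** We prove the statement for the output of Algorithm 1 and any fixed $\sigma$-perturbation. Dividing the objective by $n^4$ and the constraints by $2$ then gives the stated normalization.

*The good event.* Apply Lemma 3.3 independently to all chains. Their lengths sum to at most $n$, so the total failure probability is $O(n\sqrt\sigma)\le0.05$.

For each $\alpha$, require also that the mean of $|\theta|$ over its $M$ chains is within $\epsilon^2$ of $\frac12$, and that at most $13\epsilon M$ of these chains are irregular. By Chebyshev's inequality, this fails with probability at most $2/(M\epsilon^4)$. There are at most $2N^2$ squares. All requirements therefore hold with probability at least $0.9$, and we assume them from now on.

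Redefine $\zeta_i$ as $y_i$ divided by its perturbed upper bound. The first constraint in (9) becomes

$$z_K+(1+O(\sigma))z_*\ge W_\alpha\tilde\beta(\zeta).$$

Here $\tilde\beta$ depends on the chain. It is affine in the same variables as $\beta_\alpha$, its coefficients differ from those of $\beta_\alpha$ by $O(\sigma)$, and its values lie in $[0.2,0.6]$.

*Stationary points are balanced.* Fix a stationary point and minimize its linearized cost. By (16), eliminating $z_0,\dots,z_{K-1}$ leaves, for each chain, the cost

$$(H+1+O(\sigma))z_K+(4+O(\sigma))z_* .$$

By (18), $0\le H\le2+O(\epsilon)$. For any given $\zeta$, the unique minimizer is therefore $z_*=0$, $t_K=\tilde\beta(\zeta)$. In particular these equations hold at the stationary point.

Now average (18) over the chains of $\alpha$. The irregular chains form a fraction $O(\epsilon)$ and have error $O(\epsilon)$. We obtain

$$\frac1M\sum_{\text{chains of }\alpha}(H+1)=2-e_\alpha+2e_\alpha\beta_\alpha(\zeta)+O(\epsilon^2).$$

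The term $2-e_\alpha$ is cancelled by (7). After all chains are eliminated, the coefficient of $\zeta_i$ in the linearized cost is, by (6),

$$M\epsilon\big[\partial_i\Psi(\zeta)+O(N\epsilon)W_i\big].$$

The error inside the bracket is less than $\eta W_i$ when $C_0$ is large. Since $\zeta$ minimizes this linear cost over the cube, it is balanced.

*Local minimizers are binary.* Suppose $0<\zeta_i<1$ at a stationary point, and vary $\zeta_i$. In each chain keep $z_*=0$ and $t_K=\tilde\beta(\zeta)$. Keep each $t_{k-1}$ equal to the same convex combination of $\varphi_k^+(t_k)$ and $\varphi_k^-(t_k)$. By (14), this describes a feasible straight segment with the stationary point in its interior.

Along the segment, $(dt_0/dt_K)^2\le W_\alpha(1+O(K\sigma))$. For regular chains equality holds, because (17) applies at every stage. The only quadratic costs are the terms $et_0^2$. The second derivative of the objective along the segment is therefore

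$$M\epsilon\Big[\sum_\alpha2\gamma_\alpha W_\alpha(\partial_i\beta_\alpha)^2+O(N\epsilon)W_i\Big]=M\epsilon\,[-\eta+O(N\epsilon)]\,W_i<0 .$$

The point is not a local minimizer. Hence $\zeta\in\{0,1\}^N$ at every local minimizer.

*Decoding.* At a local minimizer, Lemma 3.2(a) holds. The first register of ladder $1$ has weight $\kappa^{-2}\ge100/n$, so accuracy $1/n$ suffices to read it. This proves (i).

Every weight equals $4^{-K}$ for some group of $M$ chains, so every weight is at least $100\cdot2^{-n}$. Accuracy $2^{-n}$ thus reveals every certificate in Lemma 3.2, by comparing $y_i/W_i$ with $1/6$. Assertion (ii) follows from (W3). ∎

**Proposition 3.1** *On the good event of Theorem 3.1, the active constraint gradients are linearly independent at every stationary point. If $a$ has a density, conditionally on the other data, then on that event every local minimizer almost surely satisfies strict complementarity and second-order sufficiency.*

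**Proof.** At a stationary point all $z_k$ are positive, and by (14) at most one constraint of each pair (8) is active. Order the variables as $y$, followed in each chain by $z_*,z_K,\dots,z_0$. The active constraints then have distinct last variables, so their gradients are independent.

Fix an independent active set. The stationarity equation expresses $a$ as an affine function of the point and its multipliers, which together have $n$ degrees of freedom. If a multiplier vanishes, or the reduced Hessian is singular, then $a$ lies in a proper affine subspace. There are finitely many such subspaces. ∎

These instances therefore satisfy the nondegeneracy assumptions (A2)–(A4) of Ref. 1.

**Theorem 3.2** *Theorem 3.1 holds for the minimax problem (1), with $m\le2n+1$ quadratics that have coefficients in $[-1,1]$ and a common diagonal Hessian.*

**Proof.** Take the output of Algorithm 1, and put

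$$v(x)=\max\{0,\max_l(Ax-b)_l\},\qquad F=q+n^3v .$$

Then $F/n^4$ has the required form.

We claim that every $x\in[0,1]^n$ is within $3v$, in the maximum norm, of a feasible point $x'$ of (2), where $v=v(x)$. Put $y_i'=\min\{y_i,W_i\}$ and $z_0'=z_0$. With $\rho=2-20\sigma$, put

$$z'_k=\min\Big\{z_k,\ 4^{-k},\ \frac{z'_{k-1}}\rho,\ \frac{4^{1-k}-z'_{k-1}}\rho\Big\},$$

omitting the entry $4^{-k}$ when $k=K$. For $k<K$, constraint (8) gives $z_k\le4^{-k}+v$. By induction, $z_k'\ge0$ and

$$0\le z_k-z_k'\le\max\{v,3v/\rho\}\le2v .$$

Setting $z'_*=\min\{1,z_*+3v\}$ proves the claim.

Let $\|a\|_\infty\le\sigma$. On the cube, $\|\nabla q+a\|_1=O(n^2)$. By convexity of $v$, the derivative of $F+\langle a,\cdot\rangle$ at $x$ along $x'-x$ is at most $(O(n^2)-n^3)v(x)$. Every stationary point therefore has $v=0$.

On the set $v=0$ the two objectives agree. Thus stationary points and local minimizers of the perturbed problem (1) have the same property for the perturbed problem (2). ∎

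To state the consequence for algorithms, fix a *noise model*. This is a polynomial-time procedure that draws a rational $\sigma$-perturbation from $\sigma$ and the dimensions alone. Rounded uniform noise and rounded truncated Gaussian noise are examples.

An algorithm is *smoothed polynomial* if, for every instance with data in $[-1,1]$ and every $\sigma$, it succeeds on the perturbed instance with probability at least $\frac12$, in time polynomial in the input length and $1/\sigma$. Polynomial expected running time implies this property.

**Corollary 3.1** *Fix any noise model for (1), or for bounded problems (2). If a smoothed polynomial algorithm finds a point within $1/n$ of a local minimizer, then every problem in PLS is solvable in randomized polynomial time. If such an algorithm finds a point within $2^{-n}$ of a stationary point, the same holds for UEOPL.*

**Proof.** Construct the instance, draw an independent $n^{-7}$-perturbation, run the algorithm and decode. This succeeds with probability at least $0.4$. The answer can be checked, so the procedure can be repeated. ∎

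**Corollary 3.2** *Under linear perturbations, the same hardness holds for unconstrained functions whose gradient is $6$-Lipschitz and computable in polynomial time.*

**Proof.** For the normalized problem of Theorem 3.1, define the Moreau envelope

$$\Phi_a(x)=\min\{q(x')+\langle a,x'\rangle+\|x-x'\|_2^2\mid Ax'\le b,\ x'\ge0\}.$$

The inner problem is a strongly convex quadratic program, and its solution $x'(x)$ is $2$-Lipschitz. Hence $\nabla\Phi_a(x)=2(x-x'(x))$ has the stated properties. Completing the square gives

$$\Phi_0(x)+\langle a,x\rangle=\Phi_a(x+a/2)-\|a\|_2^2/4 .$$

A stationary point of $\Phi_a$ satisfies $x=x'(x)$, so it is stationary for the perturbed problem (2). On the feasible set, $\Phi_a\le q+\langle a,\cdot\rangle$, with equality at such a point. Local minimizers of $\Phi_a$ are therefore local minimizers of that problem. The reduction draws $a$ itself, so it can undo the translation and decode. ∎

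## 4 Numerical Examples

No computational experiments are reported. The following two calculations show what a chain achieves.

**Example 4.1** Suppose we try to produce the cost $4^{-K}e\beta^2$ directly, using a variable $z=2^{-K}\beta$ with cost $ez^2$. After the perturbation $az$ is added, the derivative with respect to $\beta$ is

$$4^{-K}(2e\beta+2^Ka).$$

Relative to the intended term, the noise is amplified by $2^K$. In (18), the term $2^Ka$ is replaced by a bounded random term with known mean.

**Example 4.2** Take a chain with $\sigma=0$, $K=3$, $e=-0.01$ and $t_3=\beta\in[\frac14,\frac12]$. The label $s=(+,-)$, $\theta=\frac12$ gives $g=0.13375$. The stationary values are

$$t_2=\beta/2,\qquad t_1=1-\beta/4,\qquad t_0=\tfrac12-\beta/8,$$

with

$$h_0=0.12375+0.0025\beta,\qquad h_1=-0.7525+0.005\beta,\qquad h_2=0.505-0.01\beta .$$

Thus $H=1.01-0.02\beta$, in agreement with (18). Any other regular label changes the constant term but leaves the slope $2e=-0.02$ unchanged.

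## 5 Conclusions

A small random linear term does not remove the computational difficulty of nonconvex minimax problems. Approximating a local minimizer remains PLS-hard, and accurately computing a KKT point remains UEOPL-hard. Unless these classes are solvable in randomized polynomial time, no choice of merit functions or stepsize rules yields a smoothed polynomial method in this model. For quadratic programs, the conclusion survives relative errors in all the data and holds under the usual nondegeneracy assumptions.

The construction uses exponentially small right-hand sides, which additive noise in the constraints or in the individual scenarios would destroy. We do not settle those models, nor whether the KKT result can be strengthened from UEOPL to CLS.
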